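# Moment stabilization of randomly switched linear systems by bounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems with additive noise, a hard bound on the control, and random coefficients. The law of the coefficients depends on an observed finite mode and may also depend on the state. Suppose that the system is stabilizable in the mean by unconstrained controls, that its free $p$-th moment does not grow exponentially, and that the coefficients and the noise have bounded conditional $p$-th moments. We construct a bounded stationary feedback that bounds the $r$-th moment of the state whenever $r\ge1$ and $p>2^{m-1}(r+1)$, where $m$ is the number of blocks in a triangular form of the system. In this generality the threshold cannot be lowered. For Markov switching and centered noise the control bound can be arbitrarily small. For state-dependent switching this can fail.

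We also obtain two exact criteria, assuming communicating modes and centered i.i.d. noise with full support and all moments. If the coefficients are bounded, every moment can be stabilized by bounded controls if and only if the system is stabilizable in the mean and its joint spectral radius is at most one. For irreducible Markov systems whose coefficients have a moment of order greater than $r+1$, we characterize stabilizability of the single moment $r>1$.

## 1. Introduction

This paper concerns the system
$$X_{n+1}=A_{n+1}X_n+B_{n+1}u_n+\xi_{n+1},\qquad |u_n|\le U,\tag{1.1}$$
in which the matrices are random and the noise may be unbounded. The model includes Markov jump systems, multiplicative noise, lossy control channels, and switching with state-dependent probabilities. We ask for which $r$, and for which *control authority* $U$, some policy gives $\sup_n\mathbb E|X_n|^r<\infty$.

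For constant matrices and no noise, bounded feedback can stabilize the system globally exactly when $(A,B)$ is stabilizable and $A$ has spectral radius at most one [20]. With noise and a Lyapunov stable $A$, Ramponi et al. [16] obtained mean-square bounds for large $U$, and Chatterjee et al. [7] did so for every $U>0$. Variance bounds for time-invariant plants are also reported in [18]. Random input channels, still with a constant Lyapunov stable $A$, are treated in [6, 12]. Impossibility results for multiplicative noise in continuous time appear in [5].

Our starting point is the paper of Ganguly and Chatterjee [9]. They extend the drift theorem of Pemantle and Rosenthal [14] and apply it to two separate problems: switching systems, and bounded control when $A$ is orthogonal. They suggest that the control result should extend to multiplicative noise. Their theorem, however, needs the centered jumps of the test function to grow more slowly than its square root, whereas a random matrix typically produces jumps proportional to the state.

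Theorem 2.2 gives a stabilization result for general random matrices. It assumes stabilizability only on average, so the control may be absent for arbitrarily long stretches. The free system may grow polynomially in the mean, and exponentially along some switching paths. The feedback uses only the current state and mode. Theorem 2.14 supplies necessary conditions, and the two theorems yield the exact criteria in Corollaries 3.1 and 3.2.

Random switching has two further effects. The lower bound on $U$ that was removed in [7, 9] is unnecessary for Markov switching, but it can be necessary when the switching sees the state. Also, the number of noise moments needed can be exponential in the dimension, even for i.i.d. matrices. Both effects are proved in Proposition 3.3.

The proof writes the state as a sum of auxiliary variables. One is small and is handled by an unconstrained stabilizer. The others form backlogs that are passed to it slowly, and linear filters that average the noise. Minimizing a Lyapunov function over all such decompositions then removes the auxiliary variables. The construction draws on nested saturations [19, 20], low-gain feedback [11], and extremal norms [3, 15]. Removal of controller memory for switched systems without input constraints is studied in [1].

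Section 2 contains the framework and the two theorems. Section 3 derives the exact criteria and the lower bounds.

*Notation and terminology:* $|\cdot|$ is the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. A prime on a variable denotes its value after one step. Constants $c,C,K>0$ and contraction factors $\gamma\in(0,1)$ may change from line to line. Minimizers of continuous coercive functions are chosen in a Borel way, for instance lexicographically.

## 2. Mathematical framework and main results

Let $\mathcal Y$ be a finite set of modes. For each $y\in\mathcal Y$, let $\mathcal P(y)$ be a nonempty set of laws for a triple
$$\theta=(y',A,B)\in\mathcal Y\times\mathbb R^{d\times d}\times\mathbb R^{d\times d_1}.$$
Let $\Gamma(y)$ be the closure of the union of their supports. In (1.1), the processes $X_n,u_n,\xi_n$ and $\theta_n=(Y_n,A_n,B_n)$ are adapted to a filtration $\{\mathcal F_n\}$, and $(X_0,Y_0)$ is deterministic.

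The switching is *admissible* if the conditional law of $\theta_{n+1}$ given $\mathcal F_n$ belongs to $\mathcal P(Y_n)$ almost surely. The choice of this law may depend on the state, the control and the past. The system is *Markov* if every $\mathcal P(y)$ is a singleton. This covers both $A_{n+1}=A(Y_n)$ and i.i.d. matrices that are unknown when $u_n$ is chosen. An *admissible product* is a product $A_k\cdots A_1$ with $(y_i,A_i,B_i)\in\Gamma(y_{i-1})$ for all $i$.

Norms and seminorms $N(x,y)$ may depend on the mode, which we often omit. Quantities after one step are evaluated in mode $y'$. Define
$$T_pN(x,y)=\sup_{\mu\in\mathcal P(y)}\|N(Ax,y')\|_{L^p(\mu)},\qquad S_pN(x,y)=\inf_u\sup_{\mu\in\mathcal P(y)}\|N(Ax+Bu,y')\|_{L^p(\mu)}.$$
We use these operators only when $A$ and $B$ are bounded in $L^p(\mu)$ uniformly in $\mu$. They then map seminorms to seminorms, and they are monotone and positively homogeneous. For either operator $F$, put
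$$\rho(F)=\inf\{t>0: FN\le tN\text{ for some norm }N\},\qquad \rho_p=\rho(T_p).$$

Since $T_p$ is subadditive, the norm $\sum_nt^{-n}T_p^n|\cdot|$ shows that $\rho_p$ is the exponential growth rate of $T_p^n|\cdot|$. Thus, in the Markov case,
$$\rho_p=\lim_n\max_y\big(\mathbb E_y\|A_n\cdots A_1\|^p\big)^{1/(np)}.$$
For bounded coefficients, $\rho_\infty$ is the *joint spectral radius* of the admissible products.

The system is *stabilizable in the mean* if $\rho(S_1)<1$. This condition involves neither the noise nor the control bound. For Markov jump systems it follows from the usual mean-square stabilizability [8], by taking the square root of a quadratic Lyapunov function.

A *bundle* $E=(E_y)$ of subspaces of $\mathbb R^d$ is *invariant* if $AE_y\subset E_{y'}$ for all $\theta\in\Gamma(y)$. The system is *irreducible* if only the zero bundle and the full bundle are invariant. When $\rho_p\le1$, the *depth* at exponent $p$ is the least $m$ for which there are invariant bundles $E^j$ and seminorms $\nu_j$ on $E^j$ with
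$$\mathbb R^d=E^1\supset\dots\supset E^{m+1}=0,\qquad \ker\nu_j=E^{j+1},\qquad T_p\nu_j\le\nu_j.\tag{2.1}$$
Lemma 2.7 shows that $m\le d|\mathcal Y|$. For a constant matrix, $m$ is the size of the largest Jordan block on the unit circle, or $1$ if there is none.

### 2.1. Uniform moment bounds under bounded feedback

**Assumption 2.1.** For some $p\in(2,\infty)$ and $\sigma>0$:

- (a) $\sup_y\sup_{\mu\in\mathcal P(y)}\int(\|A\|^p+\|B\|^p)\,d\mu<\infty$;
- (b) $\rho_p\le1$, and the system is stabilizable in the mean;
- (c) $\mathbb E[|\xi_{n+1}|^p\mid\mathcal F_n]\le\sigma^p$ for all $n$.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Let $m$ be the depth at exponent $p$, and let $r\ge1$ satisfy*
$$p>2^{m-1}(r+1).\tag{2.2}$$

*(i) There is $C=C(\mathcal P,p,r)$ such that, for every $U\ge C\sigma$, some Borel feedback $u_n=\pi(X_n,Y_n)$ with $|\pi|\le U$ gives*
$$\sup_n\mathbb E|X_n|^r<\infty$$
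*from every initial state. The bound is uniform over admissible switching and over noise satisfying Assumption 2.1(c).*

*(ii) If the system is Markov, then for every $U>0$ there is such a feedback for all noise that also satisfies $\mathbb E[\xi_{n+1}\mid\mathcal F_n,\theta_{n+1}]=0$.*

**Remark 2.3.**

- The joint spectral radius may exceed one, as in Example 3.4, and the coefficients may be unbounded.
- For i.i.d. matrices and even $p$, the number $\rho_p^p$ is the spectral radius of $\mathbb E A^{\otimes p}$; see [13].
- Proposition 3.3 shows that the threshold (2.2) cannot be lowered in part (i). We do not claim that it is optimal for each individual system.

For the proof, fix exponents with
$$s>r+1,\qquad \ell=2^{m-1}s<q<p.$$
By a *one-step law* in mode $y$ we mean a joint law of $(\theta,\xi)$ whose first marginal lies in $\mathcal P(y)$.

**Definition 2.4.** A *lift*, for a given class of one-step laws, consists of the following data:

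- finite-dimensional spaces $\mathcal Z_y$ and surjective linear maps $\Sigma_y:\mathcal Z_y\to\mathbb R^d$;
- a Borel control $u(\zeta,y)$ with $|u|\le2$, and a Borel update $\zeta'=\zeta'(\zeta,y,\theta,\xi)\in\mathcal Z_{y'}$ such that $\Sigma_{y'}\zeta'=A\Sigma_y\zeta+Bu+\xi$ almost surely;
- finitely many continuous functions $V_i\ge0$ with $\sum_iV_i\ge c|\zeta|-C$ such that, for all laws in the class,
$$\|V_i(\zeta',y')\|_s\le\max\{V_i(\zeta,y)-\tfrac12,\,K\}.\tag{2.3}$$

*Proof of Theorem 2.2.* Multiplying the state, control and noise by $2/U$, we may assume $U=2$. Proposition 2.10 provides a lift for (i), with $C=2/\eta_0$. Proposition 2.12 provides one for (ii).

Put $V=(\sum_iV_i^s)^{1/s}$. For large $V$, (2.3) gives
$$\mathbb E(V')^s\le V^s-\tfrac12(\max_iV_i)^{s-1}+C\le V^s-cV^{s-1}.$$
Hence $\|V'\|_s\le\max\{V-c,K\}$ everywhere, with new constants. Define
$$W(x,y)=\min\{V(\zeta,y):\Sigma_y\zeta=x\}.$$
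This function is continuous, because $V$ is continuous and coercive and $\Sigma_y$ has a linear right inverse. Also $W\ge c|x|-C$.

Let $\pi(x,y)$ be the control of the lift at a minimizer $\zeta$. The updated point $\zeta'$ represents the next state $x'$, so $W(x',y')\le V(\zeta',y')$. Therefore $W(X_n,Y_n)$ satisfies the hypothesis of Lemma 2.5. Since $r<s-1$, the theorem follows. $\square$

The first lemma combines the last-exit decomposition of [9, 14] with a supermartingale of the type used in [2].

**Lemma 2.5.** *Let $s>1$, and let $W_n\ge0$ be adapted, with $W_0$ deterministic and*
$$\mathbb E[W_{n+1}^s\mid\mathcal F_n]^{1/s}\le\max\{W_n-c,K\}.$$
*For $0<r<s-1$, $\sup_n\mathbb EW_n^r$ is bounded in terms of $r,s,c,K,W_0$.*

*Proof.* Enlarge $K$ so that $W_0\le K$. Call a time $k$ *low* if $W_k\le K+c$. For $i>k$, let $D_{k,i}$ be the event that $k$ is low and $k+1,\dots,i-1$ are not. Put
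$$Z_{k,i}=(W_i+c(i-k-1))\mathbf 1_{D_{k,i}}.$$
Then $\|Z_{k,k+1}\|_s\le K$, and Minkowski's inequality gives $\mathbb E[Z_{k,i+1}^s\mid\mathcal F_i]\le Z_{k,i}^s$. For $R>K+c$, decomposing by the last low time gives
$$\mathbb P(W_n>R)\le\sum_{k<n}\frac{K^s}{(R+c(n-k-1))^s}\le CR^{1-s}.$$
Integrating against $rR^{r-1}\,dR$ completes the proof. $\square$

The next lemma is a version of the extremal norm construction [3, 15] that also applies to $S_p$.

**Lemma 2.6.** *Let $1\le p\le\infty$. Let $F$ be $S_p$, or $T_p$ acting on a quotient of two invariant bundles. If $\rho=\rho(F)>0$, there is a seminorm $M\ne0$ with $FM\ge\rho M$, and with equality if $F=T_p$. Conversely, $FM\ge tM$ with $M\ne0$ implies $\rho\ge t$.*

*Proof.* Let $t>\rho$. Starting from $|\cdot|$, iterate the map $N\mapsto|\cdot|+FN/t$. The iterates increase. They are bounded by a large multiple of any norm $N_0$ with $FN_0\le t_0N_0$ and $t_0<t$. Hence they converge, uniformly on unit spheres, to a norm $N_t$. Monotonicity and homogeneity make $F$ continuous at norms, so $N_t=|\cdot|+FN_t/t$.

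Let $c_t$ be the maximum of $N_t$ on the unit spheres. Then $FN_t\le t(1-1/c_t)N_t$, which forces $c_t\to\infty$ as $t\downarrow\rho$. Along a subsequence, $N_t/c_t$ converges uniformly on the spheres to a seminorm $M\neq0$, and $F(N_t/c_t)\to\rho M$.

For fixed $x$ and $u$, the supremum in the definition of $F$ is continuous in $N$. Thus $T_p$ is continuous and $S_p$ is upper semicontinuous, which proves the first assertion. For the converse, bound $M$ by a multiple of a norm $N$ with $FN\le t_0N$, and iterate $F$ to get $t\le t_0$. $\square$

**Lemma 2.7.** *If $\rho_p\le1$, a flag (2.1) exists with $m\le d|\mathcal Y|$. Given any such flag, let $\Pi_j$ be the orthogonal projection onto $E_y^j\ominus E_y^{j+1}$, and put $|x|_j=\nu_j(\Pi_jx)$. After rescaling the $\nu_j$,*
$$\big\||Ax|_j\big\|_p\le\sum_{i\le j}|x|_i\qquad\text{for every }\mu\in\mathcal P(y).\tag{2.4}$$

*Proof.* On any nonzero invariant bundle, $\rho(T_p)\le1$. If the inequality is strict, some norm on the bundle satisfies $T_p\nu\le\nu$. Otherwise Lemma 2.6 gives $\nu\ne0$ with $T_p\nu=\nu$. Its kernel is invariant and has smaller total dimension, so we can repeat the argument there.

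For (2.4), expand $\Pi_jAx=\sum_i\Pi_jA\Pi_ix$. The terms with $i>j$ vanish, and the term $i=j$ contributes at most $|x|_j$. Each remaining term contributes at most $C|x|_i$. Multiplying $\nu_2,\nu_3,\dots$ successively by small constants makes $C\le1$. $\square$

From now on we fix a flag of minimal length and write $|x|_*=\sum_j|x|_j$.

The infimum defining $S_pN(x)$ is attained at some $u$ with $|u|\le C|x|$. Indeed, the quantity being minimized is a seminorm $\Phi(x,u)$. We may restrict $u$ to a complement of the kernel of $\Phi(0,\cdot)$. There a minimizer exists and satisfies $c|u|\le\Phi(0,u)\le2\Phi(x,0)$.

**Lemma 2.8.** *Under Assumption 2.1(a),(b), we have $\rho(S_q)<1$.*

*Proof.* Otherwise Lemma 2.6 gives $M\ne0$ with $S_qM\ge M$. Let $j$ be the largest index for which $M$ does not vanish on $E^j$. Normalize $M$ so that $M\le\nu_j$ on $E^j$ and $M(x_0,y_0)=\nu_j(x_0,y_0)=1$ at some point of $E^j$.

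Take a norm $N\ge M$ with $S_1N\le\gamma N$, and a minimizing feedback $u(z,y)$ with $|u|\le C|z|$. Fix $k$ with $\gamma^kN(x_0,y_0)\le\frac12$. Consider two noise-free trajectories from $(x_0,y_0)$, driven by the same switching. The trajectory $a_n$ uses no control, and $z_n$ uses the feedback $u$.

For $t\in(0,1)$, the sequence $a_n+tz_n$ is also a controlled trajectory. Since $S_qM\ge M$, choosing nearly maximizing laws at each step gives an admissible switching with
$$\|M(a_k+tz_k)\|_q\ge(1-t^2)(1+t).$$
These choices can be made measurably. The functions of $(x,u)$ in the supremum are uniformly Lipschitz seminorms, so a countable subfamily has the same supremum.

Put $Z=\nu_j(a_k)$ and $R=N(z_k)$. Their laws depend on $t$, but uniformly in $t$ we have
$$\|Z\|_p\le1,\quad \|R\|_p\le C,\quad \mathbb ER\le\tfrac12,\quad \|Z+tR\|_q\ge(1-t^2)(1+t).$$
As $t\downarrow0$, it follows that $\mathbb EZ^q\to1$. The nonnegative variable $Z^p-1-\frac pq(Z^q-1)$ therefore has mean tending to zero, so $Z\to1$ in probability. By the $L^p$ bounds, $(Z+tR)^{q-1}\to1$ in $L^{q/(q-1)}$. Convexity now gives
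$$1+qt+o(t)\le\mathbb E(Z+tR)^q\le1+qt\,\mathbb E[(Z+tR)^{q-1}R]\le1+\tfrac12qt+o(t),$$
a contradiction. $\square$

We next construct the Lyapunov function of a backlog. For $h\ge0$ and $t\in[0,\infty)^m$, define
$$Q_1=1+h+t_1,\qquad Q_{j+1}=t_{j+1}+2Q_j^2.$$
Each squaring pays for what accumulates in one block while the preceding blocks are emptied. This is the source of the factor $2^{m-1}$ in (2.2).

Fix $\delta\in(0,1)$ with $Q_j(\delta,0)\le Q_j(0,0)+\frac12$ for all $j\le m$. For $\eta>0$, put
$$Q^\eta(h,w)=Q_m\big(h,(|w|_j/\eta)_{j\le m}\big),\qquad \operatorname{sat}_\eta(w)=\sum_j\min\{1,\eta/|w|_j\}\,\Pi_jw.$$
Note that $Q^\eta(h,w)\ge h+|w|_*/\eta$ and $|\operatorname{sat}_\eta(w)|_*\le m\eta$. In the next lemma, $w$ is a backlog, $e$ is a deposit into it, and $h$ is a reserve that pays for the deposit.

**Lemma 2.9.** *Let $w,e\in\mathbb R^d$ and $h,\tilde h\ge0$, and let $\theta$ have a law in $\mathcal P(y)$. Let $h'\ge0$ be a random variable on the same space. Suppose that*
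$$\tilde h+|e|_*/\eta\le h,\qquad \|h'\|_\ell\le\max\{\gamma\tilde h,\delta\}.\tag{2.5}$$
*Then $w'=A(w+e-\operatorname{sat}_\eta(w+e))$ satisfies*
$$\|Q^\eta(h',w')\|_s\le\max\{Q^\eta(h,w)-\tfrac12,\,K(m,\gamma)\}.$$

*Proof.* On the positive orthant,
$$\partial_{t_j}Q_m=\prod_{i=j}^{m-1}4Q_i\le\partial_hQ_m.$$
Hence $Q^\eta(\tilde h,w+e)\le Q^\eta(h,w)$, and we may assume $e=0$ and $h=\tilde h$. Put
$$t_j=|w|_j/\eta,\qquad \bar t_j=\sum_{i\le j}(t_i-1)^+,\qquad \bar h=\max\{\gamma h,\delta\}.$$
Write $Q_j=Q_j(h,t)$ and $\bar Q_j=Q_j(\bar h,\bar t)$. By (2.4), the variable $t_j'=|w'|_j/\eta$ satisfies $\|t_j'\|_\ell\le\bar t_j$. Minkowski's inequality and induction give
$$\|Q_j(h',t')\|_{\ell/2^{j-1}}\le\bar Q_j.$$
So it suffices to estimate $\bar Q_m$.

If $\bar Q_j\le Q_j-\frac12$, the same holds at index $j+1$. Indeed, $\bar t_{j+1}\le t_{j+1}+Q_j-1$, so
$$\bar Q_{j+1}\le t_{j+1}+Q_j-1+2(Q_j-\tfrac12)^2=Q_{j+1}-Q_j-\tfrac12.$$

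Let $h_0=2/(1-\gamma)$. If $h\ge h_0$, then $\bar Q_1\le Q_1-1$. If some $t_k>1$, take the least such $k$. Then
$$\bar Q_k=t_k-1+Q_k(\bar h,0)\le t_k-\tfrac12+Q_k(h,0)\le Q_k-\tfrac12.$$
In both cases $\bar Q_m\le Q_m-\frac12$. In the remaining case, $\bar Q_m\le Q_m(h_0,0)$. $\square$

To obtain the small constant $\delta$ in (2.5), we use the gap between $\ell$ and $q$. Put $\alpha=q/\ell>1$ and $\varphi(t)=\min\{t,t^\alpha\}$. Since $\varphi(t)^\ell$ is a concave function of $t^q$, every random variable $J\ge0$ satisfies
$$\|\varphi(J)\|_\ell\le\varphi(\|J\|_q).\tag{2.6}$$
Also $\varphi(\gamma t)\le\gamma\varphi(t)$ for $\gamma\le1$.

**Proposition 2.10.** *Under Assumption 2.1(a),(b), there is $\eta_0>0$ such that the one-step laws with $\|\xi\|_q\le\eta_0$ admit a lift.*

*Proof.* By Lemma 2.8 there are a norm $N$ and a Borel feedback $\hat u$ with $\|N(Az+B\hat u(z))\|_q\le\gamma N(z)$ for all laws in $\mathcal P(y)$. Scale $N$ so that $|z|_*\le N(z)$ and $|\hat u(z)|\le N(z)$.

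Take $\zeta=(z,w)$ and $\Sigma\zeta=z+w$. Define
$$e=z\mathbf 1_{\{N(z)>1\}},\qquad v=\operatorname{sat}_{\eta_0}(w+e),\qquad u=\hat u(z-e+v),$$
$$z'=A(z-e+v)+Bu+\xi,\qquad w'=A(w+e-v).$$
The sum $z+w$ follows (1.1), and $|u|\le1+C\eta_0\le2$ for small $\eta_0$. With $\gamma_1=(1+\gamma)/2$, and constants independent of $\eta_0$,
$$\|N(z')\|_q\le\gamma N(z-e)+C\eta_0\le\max\{\gamma_1N(z-e),\,C_1\eta_0\}.$$

Put $h=\varphi(N(z))/\eta_0$ and $\tilde h=\varphi(N(z-e))/\eta_0$. The first condition in (2.5) holds because $\varphi(t)=t$ for $t\ge1$. By (2.6),
$$\|h'\|_\ell\le\max\{\gamma_1\tilde h,\,C_1^\alpha\eta_0^{\alpha-1}\},$$
which gives the second condition for small $\eta_0$. By Lemma 2.9, the function $V_0=Q^{\eta_0}(h,w)$ satisfies (2.3). It is continuous and at least $(N(z)-1+|w|_*)/\eta_0$. $\square$

For Markov switching we need a finer description of the diagonal blocks.

**Lemma 2.11.** *Let the system be Markov, and let $1\le q<p<\infty$ be any exponents with $\rho_p\le1$. Let $E_0\subsetneq E$ be invariant bundles with no invariant bundle strictly between them. Then $E/E_0$ has a norm $N$ of one of the following types:*

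- *contracting: $T_qN\le\gamma N$ for some $\gamma<1$;*
- *neutral: $N(Ax,y')\le N(x,y)$ for all $\theta\in\Gamma(y)$.*

*Proof.* Work on $E/E_0$. Passing to quotient norms shows that $\rho(T_p)\le1$ there. If there is no contracting norm, then $\rho(T_q)=\rho(T_p)=1$. Lemma 2.6 gives nonzero seminorms with $T_qM=M$ and $T_pN=N$. Their kernels are invariant, so both are norms.

Let $x_n$ be a trajectory without control or noise, with $x_0\ne0$. Then $M(x_n)^q$ is a martingale bounded in $L^{p/q}$. It converges almost surely, and its limit is nonzero with positive probability.

Let $G(x,y)$ be the supremum of $M(A_k\cdots A_1x,y_k)$ over all admissible products starting in mode $y$, including the empty product. The bundle $\{G<\infty\}$ is invariant. If it is full, $G$ is a neutral norm.

Otherwise, from every $x\ne0$, the value of $M$ eventually exceeds $2M(x)$ with positive probability. By lower semicontinuity and compactness of the unit spheres, this happens within $k_0$ steps with probability at least $c$, uniformly in $x$. By the conditional Borel–Cantelli lemma, $M(x_n)$ almost surely either reaches zero or doubles infinitely often within $k_0$ steps. Its limit is then zero almost surely, a contradiction. $\square$

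**Proposition 2.12.** *Let the system be Markov and satisfy Assumption 2.1(a),(b). For every $\sigma>0$, the one-step laws with $\|\xi\|_q\le\sigma$ and $\mathbb E[\xi\mid\theta]=0$ admit a lift.*

*Proof.* We pass the noise through linear filters, whose outputs are usually small. The exceptional large outputs are stored in backlogs. Fix $\eta>0$, to be specified in Step 5.

*Step 1: the filters.* Take a maximal decreasing chain of invariant bundles. Let $P_j(y)$ be the orthogonal projections onto its successive orthogonal differences, and put $A^{(j)}=P_j(y')AP_j(y)$. Lemma 2.11 gives each block a contracting or neutral norm $[\,\cdot\,]_j$, which we scale so that $[x]_j\le|x|$.

A neutral block receives two variables $a_j,b_j$ in the range of $P_j(y)$, and two gains $\lambda_j,\varepsilon_j\in(0,1)$. A contracting block receives only $a_j$; for it we set $b_j=0$ and $\lambda_j=\varepsilon_j=0$. The updates are
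$$a_j'=(1-\lambda_j)A^{(j)}a_j+P_j(y')\Big(\xi+A\sum_{i<j}\big(a_i+(1-\varepsilon_i)b_i\big)\Big),$$
$$b_j'=A^{(j)}\big((1-\varepsilon_j)b_j+\lambda_ja_j\big).$$
Since $A$ is block triangular,
$$\sum_j(a_j'+b_j')=A\sum_j(a_j+b_j-\varepsilon_jb_j)+\xi.\tag{2.7}$$

In the order $a_1,b_1,a_2,b_2,\dots$, this linear system is triangular and its diagonal blocks are $L^q$ contractions. Hence every initial segment $\omega$ of the variables has a norm $M$, a weighted sum of block norms, with
$$\|M(\omega')\|_q\le\gamma M(\omega)+C\|\xi\|_q.\tag{2.8}$$

We choose the gains in the same order. In Steps 2–4 we fix a neutral block $j$, assume that all earlier gains have been chosen, and omit the index $j$. Let $\omega$ be the initial segment ending with $a=a_j$.

*Step 2: choice of $\lambda$.* Let $g_n(\omega,y)$ be the $L^2$ norm of the variable $a$ after $n$ noise-free steps from $(\omega,y)$. The earlier variables decay in $L^q$ at a geometric rate independent of $\lambda$. Summing the recursion for $a$ therefore gives
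$$g_n(\omega,y)\le C_1(1-\lambda)^n|\omega|$$
for all small $\lambda$, with $C_1$ independent of $\lambda$. Put
$$\tau_n^2=C_1^2\sigma^2\sum_{i<n}(1-\lambda)^{2i},\qquad \chi(\omega,y)=\lambda\sum_{n\ge0}\Big(\sqrt{g_n^2+\tau_n^2}-\tau_n\Big).$$
Then $\chi$ is continuous and $0\le\chi\le C_1|\omega|$.

Each $g_n^2$ is a quadratic form in $\omega$. The cross term with the noise has mean zero, since $\mathbb E[\xi\mid\theta]=0$. The Markov property thus gives
$$\mathbb E\,g_n(\omega',y')^2+\tau_n^2\le g_{n+1}(\omega,y)^2+\tau_{n+1}^2.$$
Apply Jensen's inequality and sum over $n$. Since $g_0=|a|$ and $\tau_0=0$, we obtain $\mathbb E\chi'\le\chi-\lambda|a|+\lambda\tau_\infty$. As $\lambda\tau_\infty\le C_1\sigma\sqrt\lambda$, we can fix $\lambda$ so that
$$\mathbb E\chi'\le\chi-\lambda|a|+\eta.\tag{2.9}$$

*Step 3: a drift estimate uniform in $\varepsilon$.* Let $M=M(\omega)$ and $\gamma$ be as in (2.8), and let $\varepsilon\le(1-\gamma)/2$. The constants in this step do not depend on $\varepsilon$. Put
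$$L=2\eta/\varepsilon,\qquad R=([b]+\chi-L)^+.$$
Neutrality gives $[b']\le(1-\varepsilon)[b]+\lambda|a|$. Together with (2.9), this yields
$$[b']+\chi'-L\le(1-\varepsilon)(R-\eta)^++\varepsilon\chi+Z,\qquad Z=\chi'-\mathbb E\chi',$$
where $\|Z\|_q\le C(1+M)$.

We use the inequality $\|t+Z\|_q^2\le t^2+(q-1)\|Z\|_q^2$, valid for constant $t$, centered $Z$ and $q\ge2$ [17]. With convexity of the square, it gives
$$\|R'\|_q^2\le(1-\varepsilon)R^2-\eta R+C_2(1+M^2).$$
By (2.8), we also have $\|M'\|_q^2\le\gamma M^2+C$. Set
$$J^2=R^2+\frac{2(C_2+1)}{1-\gamma}M^2.$$
Minkowski's inequality in $L^{q/2}$ gives
$$\|J'\|_q^2\le(1-\varepsilon)J^2-\eta R-M^2+C.$$
Either $\eta R+M^2\ge C$, or $J$ is bounded by a constant. Consequently
$$\|J'\|_q\le\max\{(1-\varepsilon/2)J,\,K_0\},\tag{2.10}$$
with $K_0$ independent of $\varepsilon$.

*Step 4: choice of $\varepsilon$.* Split the output of the filter as $\varepsilon b=f+e$, where $e=\varepsilon b\mathbf 1_{\{J>L\}}$. Since $[b]\le J+L$, we have $[f]\le4\eta$. Choose $C_0$ with $|\cdot|_*\le C_0[\,\cdot\,]$ on this block, and set
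$$h=\frac{8C_0}{\eta}L\,\varphi(J/L),\qquad \tilde h=(1-\varepsilon/4)h.$$
If $J>L$, then $|e|_*\le2C_0\varepsilon J=\eta\varepsilon h/4$. This proves the first condition in (2.5). By (2.6) and (2.10),
$$\|h'\|_\ell\le\max\Big\{(1-\varepsilon/4)\tilde h,\ \frac{8C_0}{\eta}K_0^\alpha L^{1-\alpha}\Big\}.$$
Choose $\varepsilon$ so small that the last term is at most $\delta$. This gives the second condition, and we move on to the next block.

*Step 5: assembly.* For each neutral block introduce a backlog $w_j\in\mathbb R^d$, with
$$v_j=\operatorname{sat}_\eta(w_j+e_j),\qquad w_j'=A(w_j+e_j-v_j).$$
By Lemma 2.9, $V_j=Q^\eta(h_j,w_j)$ satisfies (2.3).

Run the lift $(z,w)$ of Proposition 2.10 with the noise
$$\tilde\xi=A\sum_{j\text{ neutral}}(f_j+v_j).$$
We have $\|\tilde\xi\|_q\le C\eta$, where $C$ depends neither on $\eta$ nor on the gains. We take $\eta=\eta_0/C$.

By (2.7), the sum
$$x=z+w+\sum_jw_j+\sum_j(a_j+b_j)$$
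satisfies $x'=Ax+Bu+\xi$. For the functions of the lift, take $V_0$, the $V_j$, and the norm in (2.8) for the whole filter. Each is continuous and satisfies (2.3), and their sum has the required linear growth. $\square$

### 2.2. Necessary conditions

**Assumption 2.13.**

- (a) The modes communicate: the graph with an edge $y\to y'$ whenever $y'$ occurs in $\Gamma(y)$ is strongly connected.
- (b) The $\xi_n$ are i.i.d. with mean zero and support $\mathbb R^d$, and $\xi_{n+1}$ is independent of $(\mathcal F_n,\theta_{n+1})$.

We call the $r$-th moment *stabilizable with authority $U$* if some policy with $|u_n|\le U$ gives $\sup_n\mathbb E|X_n|^r<\infty$ for every initial state and every admissible switching. The policy may use the entire past.

**Theorem 2.14.** *Let $r\ge1$. Suppose that Assumption 2.13 holds, and that Assumption 2.1(a) holds with $r$ in place of $p$. If the $r$-th moment is stabilizable with some finite authority, then:*

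*(i) the system is stabilizable in the mean;*

*(ii) $\rho_r\le1$;*

*(iii) if the system is also Markov and irreducible, $r>1$, and $\rho_r=1$, the admissible products are bounded.*

*Proof.* Fix a stabilizing policy and an initial state. Let $M\ne0$ be any seminorm, and choose a mode $y_*$ with $M(\cdot,y_*)\ne0$. Full support of the noise gives
$$\inf_x\mathbb P\big(M(x+\xi_1,y_*)\ge k\big)>0\qquad\text{for every }k.\tag{2.11}$$
In each mode, choose a law that charges the first edge of a shortest nontrivial path to $y_*$. Call this switching rule *exploration*. Under it, $M(X_n,Y_n)$ reaches $[k,\infty)$ within any $|\mathcal Y|$ consecutive steps with conditional probability bounded below. It therefore does so eventually, almost surely.

(i) If $\rho(S_1)\ge1$, take $M\ne0$ with $S_1M\ge M$. By Jensen's inequality, centered noise cannot decrease the mean of $M$. So, whatever the control, the switching law can be chosen to give
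$$\mathbb E[M(X_{n+1})\mid\mathcal F_n]\ge(1-2^{-n-2})M(X_n).$$
We construct deterministic times $0=n_0<n_1<\cdots$. From time $n_{k-1}$, explore until $M\ge k$, and then use the laws just described until time $n_k$. Choose $n_k$ so large that exploration has succeeded by then with probability at least $\frac12$. This gives $\mathbb EM(X_{n_k})\ge k/4$, a contradiction.

(ii) If $\rho_r>1$, take $M\ne0$ with $T_rM=\rho_rM$, and fix $t\in(1,\rho_r)$. Since the control is bounded, the laws can be chosen so that
$$\mathbb E[M(X_{n+1})^r\mid\mathcal F_n]^{1/r}\ge tM(X_n)-C.$$
Explore up to a deterministic time at which $M>1+C/(t-1)$ with positive probability, and use these laws afterwards. Conditionally on that event, the numbers $m_n=\|M(X_n)\|_r$ satisfy $m_{n+1}\ge tm_n-C$. They diverge, a contradiction.

(iii) Suppose that the products are unbounded, and choose $q$ with $\max\{1,r-1\}<q<r$. Lemmas 2.6 and 2.11 give norms $N$ and $G$ with $T_rN=N$ and $T_qG\le\gamma G$. The noise lies in $L^r$, because $X_1$ does. Hence, for every control with $|u|\le U$,
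$$\|N(x')\|_r\ge N(x)-C,\qquad \|G(x')\|_q\le\gamma G(x)+C.$$
For $H=N^r-G^q$, it follows that
$$\mathbb EH(x')-H(x)\ge-rCN^{r-1}+G^q-(\gamma G+C)^q\ge0$$
when $|x|$ exceeds some $R$. Enlarge $R$ so that $\mathbb P(|X_n|\le R)\ge\frac12$ for all $n$.

Let $K\ge0$ bound $H$ on $\{|x|\le R\}$, and put $H_1=(H-K)^+$. By Jensen's inequality, the drift of $H_1$ is nonnegative outside this ball. Inside the ball $H_1=0$, and its drift is at least some $c>0$, by (2.11) and because $H\to\infty$ as $|x|\to\infty$. Thus
$$\mathbb EN(X_n)^r\ge\mathbb EH_1(X_n)\ge cn/2,$$
a contradiction. $\square$

## 3. Applications

### 3.1. Exact criteria for switching systems

The first corollary is a counterpart of the deterministic theorem of [20] for random switching and unbounded noise.

**Corollary 3.1.** *Suppose that the coefficients are uniformly bounded, Assumption 2.13 holds, and the noise has all moments. The following are equivalent.*

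*(a) For every $r\ge1$, the $r$-th moment is stabilizable with some finite authority.*

*(b) The system is stabilizable in the mean, and its joint spectral radius is at most one.*

*For Markov systems they are also equivalent to:*

*(c) For every $r\ge1$ and every $U>0$, a stationary feedback stabilizes the $r$-th moment with authority $U$.*

*Proof.* Under (b), we have $\rho_p\le\rho_\infty\le1$ for every $p$, and the depth is at most $d|\mathcal Y|$. Theorem 2.2 gives (a), and also (c) in the Markov case. Clearly (c) implies (a).

Under (a), Theorem 2.14 gives stabilizability in the mean and $\rho_p\le1$ for every finite $p$. Suppose that $\rho_\infty>1$, and take $M\neq0$ with $T_\infty M=\rho_\infty M$. The seminorms $T_pM$ vanish on $\ker M$ and increase to $\rho_\infty M$ as $p\to\infty$. By Dini's theorem on the unit spheres of the quotient by $\ker M$, we have $T_pM\ge tM$ for some $t>1$ and some finite $p$. Lemma 2.6 then gives $\rho_p>1$, a contradiction. $\square$

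Related limit formulas for the joint spectral radius are discussed in [13].

Property (c) is undecidable for finite Markov jump systems with rational data and standard Gaussian noise. To see this, take two modes chosen by fair coin tosses, $A_{n+1}=A(Y_n)$, and $B=I$. Then (b) says exactly that a pair of matrices has joint spectral radius at most one, which is undecidable [4].

For irreducible Markov systems, each moment can be treated separately. The case $r=2$ is mean-square boundedness.

**Corollary 3.2.** *Let the system be Markov and irreducible, let Assumption 2.13 hold, and let $r>1$. Suppose that the coefficients and the noise have a finite moment of some order $p>r+1$. The following are equivalent.*

*(a) The $r$-th moment is stabilizable with some finite authority.*

*(b) For every $U>0$, a stationary feedback stabilizes it with authority $U$.*

*(c) Either $\rho_r<1$, or the admissible products are bounded and the system is stabilizable in the mean.*

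*Proof.* Clearly (b) implies (a), and Theorem 2.14 shows that (a) implies (c). If $\rho_r<1$, the zero control gives $\|N(X_{n+1})\|_r\le\gamma\|N(X_n)\|_r+C$ for a suitable norm $N$. If the products are bounded, the supremum of $|A_k\cdots A_1x|$ over admissible products starting in mode $y$, with $k\ge0$, is a neutral norm. Then $\rho_p\le1$ and the depth is one, so Theorem 2.2(ii) applies. $\square$

### 3.2. Integrators with multiplicative noise

Consider the following system in $\mathbb R^m$, with a single mode:
$$X^1_{n+1}=X_n^1+u_n^1+\xi_{n+1},\qquad X^{j+1}_{n+1}=X_n^{j+1}+a^j_{n+1}X_n^j+u_n^{j+1}\quad(j<m).\tag{3.1}$$
Here $a^j_n\in\{-1,1\}$. The scalar noise is i.i.d., symmetric and integrable, and $\xi_{n+1}$ is independent of $(\mathcal F_n,\theta_{n+1})$.

In the *arbitrary* model, every law of the signs is admissible. In the *fair* model, the signs are independent and uniform. In both models $\rho_p\le1$ for all $p$, and the coordinate flag shows that the depth is at most $m$. In the arbitrary model the depth equals $m$, because constant signs produce growth of order $n^{m-1}$. Without noise, the control $u=-x$ at least halves the norm $\sum_j2^{-j}|x^j|$, so both models are stabilizable in the mean.

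**Proposition 3.3.**

*(i) In the arbitrary model with $m\ge2$, the first moment is not stabilizable with any authority $U<\mathbb E|\xi_1|$.*

*(ii) Suppose that $\mathbb P(|\xi_1|>R)=R^{-\kappa}$ for $R\ge1$, where $\kappa>1$. The $r$-th moment is not stabilizable with any finite authority in either of the following cases:*

- *the arbitrary model, with $r\ge1$ and $\kappa<2^{m-1}(r+1)$;*
- *the fair model, with $r\ge2$ and $\kappa<(3/2)^{m-1}(r+1)$.*

*Proof.* In the arbitrary model we use $a^j_{n+1}=\operatorname{sign}X_n^j$, with $\operatorname{sign}0=1$. By symmetry of the noise, $\mathbb E|X_n^1|\ge\mathbb E|\xi_1|$ for $n\ge1$. The mean of the second coordinate therefore increases by at least $\mathbb E|\xi_1|-U$ at each later step. This proves (i).

For (ii), put $q=1$ in the arbitrary model and $q=2$ in the fair model, and let $\beta=1+1/q$. Suppose that a bounded policy gives $\sup_n\mathbb E|X_n|^r<\infty$. Choose $K$ with $\mathbb P(|X_n|\le K)\ge\frac34$ for all $n$. For large $R$, let $\tau$ be the first $k\ge1$ with $|X_{k-1}|\le K$ and $\xi_k>R$. Then
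$$\mathbb P(\tau\le T)\ge\tfrac12TR^{-\kappa}\big(\tfrac34-\mathbb P(\tau\le T)\big),$$
so $\mathbb P(\tau\le T)\ge\min\{\frac12,\frac18TR^{-\kappa}\}$.

On $\{\tau=k\}$, put $h_j(t)=\mathbb E[|X^j_{k+t}|^q\mid\mathcal F_k]^{1/q}$. Summing (3.1) gives
$$h_1(t)\ge R-C(1+t),\qquad h_{j+1}(t)\ge\Big(\sum_{i<t}h_j(i)^q\Big)^{1/q}-C(1+t),$$
with $C$ depending only on $K$ and $U$. For $q=1$ this uses $a^j_{n+1}X_n^j=|X_n^j|$. For $q=2$ it uses the orthogonality of the martingale differences $a^j_{n+1}X_n^j$.

Let $R_j=R^{\beta^{j-1}}$. By induction on $j$, there are constants $c_j>0$ such that, for large $R$,
$$h_j(t)\ge c_jR_j\qquad\text{for }c_jR_j\le t\le2c_jR_j.$$
Indeed, this estimate gives $h_{j+1}(t)\ge cR_{j+1}-C(1+t)$ for all $t>2c_jR_j$, and we then take $c_{j+1}$ small.

With $n=\lfloor2c_mR_m\rfloor$ and $T=\lfloor c_mR_m\rfloor-1$, we obtain
$$\mathbb E|X_n|^r\ge(c_mR_m)^r\,\mathbb P(\tau\le T)\ge c\min\{R_m^r,\,R^{\beta^{m-1}(r+1)-\kappa}\}.$$
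The right side tends to infinity with $R$, a contradiction. $\square$

If $p<2^{m-1}(r+1)$, we can choose $\kappa$ between these two numbers. Hence the threshold in Theorem 2.2(i) cannot be lowered.

The last example shows that heavy tails created by the coefficients themselves, as in Kesten's theory [10], also cost a moment.

**Example 3.4.** Fix $\kappa>2$. Let $a_n\in\{0,2\}$ be i.i.d. with $\mathbb P(a_n=2)=2^{-\kappa}$. With independent standard Gaussian noise, consider
$$X^1_{n+1}=a_{n+1}X^1_n+\xi^1_{n+1},\qquad X^2_{n+1}=X^2_n+X^1_n+u_n+\xi^2_{n+1}.$$
The joint spectral radius is $2$. We show that, for every $U>0$, the $r$-th moment is stabilizable if $1\le r<\kappa-1$, and is not stabilizable if $r>\kappa-1$.

For $p<\kappa$ we have $\|a_1\|_p<1$. The norm $N=K|x^1|+|x^2|$ then satisfies $T_pN\le N$ for large $K$, so the depth is one. The control $u=-x^1-x^2$ shows stabilizability in the mean. Theorem 2.2(ii) gives the first assertion.

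For the second assertion, let $Z_n=X_n^2+X_n^1/(1-\mathbb Ea_1)$, so that $\mathbb E[Z_{n+1}\mid\mathcal F_n]=Z_n+u_n$. Put $R=2^j$ and $T=\lfloor R/(2U)\rfloor$. Let $\tau$ be the first time $n\ge1$ with $|X_n^1|>R$.

Consider a window of $j+1$ steps in which the last $j$ multipliers equal $2$. Conditionally on the past and the multipliers, the final value of $X^1$ is Gaussian with standard deviation at least $R$. Each window therefore ends with $|X^1|>R$ with conditional probability at least $cR^{-\kappa}$. Hence $\mathbb P(\tau\le T)\ge cR^{1-\kappa}/j$ for large $j$.

On $\{\tau\le T\}$, the two possible values of $\mathbb E[Z_{T+1}\mid\mathcal F_\tau,a_{\tau+1}]$ differ by at least $2R-2UT\ge R$. Each has conditional probability at least $2^{-\kappa}$. Jensen's inequality gives
$$\mathbb E|Z_{T+1}|^r\ge cR^{r+1-\kappa}/j,$$
which is unbounded in $j$ when $r>\kappa-1$.

In particular, conditions (i) and (ii) of Theorem 2.14 are not sufficient for reducible systems. We have not determined the critical moment of a general reducible system, nor treated equality in (2.2). For Markov switching, our bounds leave the base of the exponential in (2.2) between $3/2$ and $2$.
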